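\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{The reliability of buyer feedback as a filter for cheating sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an Internet market in which sellers may cheat at any sale. Ratings are public, noisy and informative, and the web-site can only commit to a rule deciding who serves each buyer. Let $N$ be the sellers' horizon. If some seller has no rival, the fraction of buyers not served honestly is at least of order $N^{-1/2}$. Suppose instead that some buyers find several sellers equally good, and that these rivalries connect a market of three or more sellers. Then the fraction can be made exponentially small in $N$. We determine the best exponent exactly, for every such market and every finite rating form, over all public equilibria in which no seller's income vanishes. For small profit margins it is asymptotic to the product of the Fisher information of a rating, the squared margin, and a geometric constant of the market.
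\end{abstract}

\begin{keyword}
Asymmetric information; Internet commerce; Repeated games; Error exponents; Large deviations.
\\
{\it PACS: } 02.50.Le; 89.65.Gh; 89.70.+c
\end{keyword}
\end{frontmatter}

\section{The Problem}

A customer who orders from a stranger on the Internet pays first and learns the quality afterwards. Markets with this asymmetry can unravel \cite{akerlof}, and commercial web-sites defend themselves by collecting ratings. Laureti, Slanina, Yu and Zhang \cite{lsyz} described this defence as a filter. In their population model, sellers become more honest when buyers browse among several products instead of going to the closest one. The site grows more slowly when the rating form is coarse, an effect they likened to a narrow channel. Their sellers, however, keep a fixed honesty, and their reputations carry no noise. The seller who builds a good record and then cheats is mentioned and set aside.

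How good can the filter be once this seller is admitted and the ratings are noisy? For a communication channel one would ask for the reliability \cite{shannon}, the best exponent with which errors decay in the length of the code. Here the length is the number $N$ of future buyers that a seller takes into account, and an error is a buyer who is cheated or left unserved.

The theory of repeated games gives part of the answer. With a single seller and noisy ratings, sanctions waste some of the gains from trade \cite{dell}. The payoffs attainable as $N\to\infty$ are known \cite{flm,fl}. Strictly individually rational payoffs are approached at the rate $N^{-1/2}$, which is tight in general \cite{ht,sw}. Competition helps \cite{horner}, and in some models one knows when the allocation of future business removes all losses \cite{ab,cefr}. The closest quantitative results concern allocation without money to agents who hide their valuations. There the loss is of order $1/N$ for smooth distributions \cite{bgs,bj}. When agents are frequently tied, Blanchard and Jaillet \cite{bj} obtain the upper bound $O(N^{-1}e^{-c\sqrt N})$. To our knowledge, an exact exponent has not been found in any of these settings.

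We find the exponent for hidden cheating. The market may be any connected market of three or more sellers, in which each buyer is indifferent among the products she accepts. The ratings must be public and statistically able to distinguish honesty, and every seller must keep a positive income. The best failure frequency is then $e^{-N(E+o(1))}$, where $E\in(0,\infty]$ is the time needed to erode a polytope of market shares at a speed set by the rating channel (Theorem~\ref{main}). For example, place $S\ge3$ sellers evenly on a circle and let each buyer accept the products near her wish, $\kappa$ of them on average. At $\kappa=1$ failures are at least of order $N^{-1/2}$. For every $\kappa>1$ they can be made exponentially rare, and
\begin{equation}\label{ringlaw}
E\sim I\,m^2\,\frac{(\kappa-1)^2}{\kappa S}\qquad(m\to0),
\end{equation}
where $m$ is the honest profit margin and $I$ the Fisher information of one rating.

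We describe a seller's reputation by the income promised to him, as in \cite{aps}. From \cite{flm} we take the idea that incentives cost nothing when promises are moved between sellers along a suitable hyperplane. The bound on all mechanisms refines the half-space argument of \cite{fl} by letting the price of a failure depend on the last rating. The matching mechanism uses an exponential Lyapunov function, a tool familiar from queueing \cite{vl}.

\section{The Model}

There are $S$ sellers with permanent identities. At each time $t=0,1,\dots$ a buyer arrives with a nonempty set $J$ of sellers whose products she accepts. These sets are independent, with law $\lambda$. The web-site sees $J$ and sends her to one seller or to none. The chosen seller privately picks an honesty $h$ for this sale from a finite subset of $[0,1]$ containing $0$ and $1$. As in \cite{lsyz}, he gains
\[
g_h=1-h+m,\qquad m>0 .
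\]
The buyer gets $h$ if he belongs to $J$, and nothing otherwise. She then posts a rating $y$ from a finite set, with probability $P_h(y)$. Everything except $h$ is public.

Sellers discount the future by $\delta=N/(N+1)$. The web-site commits to a rule, which may depend on the whole public history and on public lotteries. An \emph{equilibrium} is such a rule together with sellers' strategies that depend on the public history, may be mixed, and are best responses after every public history.

A period is a \emph{success} if the buyer gets $h=1$ from a seller in $J$, and a \emph{failure} otherwise. To an equilibrium we attach the incomes and the failure frequency
\[
x_i=(1-\delta)\sum_t\delta^t\,\EE[\text{gain of $i$ at $t$}],\qquad
\ell=(1-\delta)\sum_t\delta^t\Pr[\text{failure at $t$}].
\]
The buyers' average satisfaction $\Gamma_B$, which governs growth in \cite{lsyz}, obeys $\Delta h\,\ell\le1-\Gamma_B\le\ell$. Here $\Delta h$ is the gap between the two highest honesty levels.

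Angular brackets denote averages over $P_1$. For $h<1$ define the score
\[
s_h(y)=\frac{1-P_h(y)/P_1(y)}{1-h},
\]
and let $\DD$ be the convex hull of these functions. Every $s\in\DD$ has $\avg s=0$. We assume throughout that
\begin{equation}\label{channel}
P_1(y)>0\ \text{ for all }y,\qquad 0\notin\DD .
\end{equation}
The first condition says that no rating proves dishonesty. The second says that no mixture of dishonest behaviours is rated exactly like honesty.

Let $x'(y)$ be the vector of continuation incomes after a sale by $i$ is rated $y$. Choosing $h$ is worth $g_h+N\sum_yP_h(y)x_i'(y)$ to him, up to the factor $1-\delta$. Hence $h=1$ is optimal if and only if
\begin{equation}\label{ic}
N\avg{s\,x_i'}\ge1\qquad\text{for all }s\in\DD .
\end{equation}
In particular, if $0$ belonged to $\DD$, every period would be a failure.

The geometry of the market enters through
\[
k_i=\Pr[i\in J],\qquad a_i=\Pr[J=\{i\}],
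\]
the reach of seller $i$ and his captive demand. We assume $k_i>0$. An \emph{assignment} sends each buyer to a possibly random member of her set. Let $Q$ be the polytope of the share vectors $u=(u_1,\dots,u_S)$ of all assignments. On $Q$, the share $u_i$ ranges over $[a_i,k_i]$.

For every equilibrium there is $u\in Q$ with
\begin{equation}\label{near}
|x_i-mu_i|\le(1+m)\ell\qquad\text{for all }i .
\end{equation}
To see this, keep the actual seller in each success, substitute a fixed member of $J$ in each failure, and let $u$ be the resulting discounted shares.

Two sellers are \emph{rivals} if some set of positive probability contains both. The market is \emph{connected} if the graph of rivalries is connected. In that case $mQ$ has interior points in the hyperplane $\sum_ix_i=m$. Interiors, balls and gradients will always refer to this hyperplane.

Our main example is the \emph{ring}, a regular version of the product space of \cite{lsyz}. Sellers are equally spaced on a circle of length one. A buyer's wish is uniform on the circle, and she accepts all sellers within distance $\rho$. With $\kappa=2S\rho\in[1,S]$ we have $k_i=\kappa/S$ and $a_i=(2-\kappa)^+/S$. The case $\kappa=1$ is maximal selection, where a buyer considers only the closest product. For $\kappa>1$ buyers browse and the market is connected.

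\section{Maximal selection}

We start with two inequalities that hold in every market. Put a price $e^z$ on failures and define
\[
A_i(z)=\sup\,(x_i-e^z\ell),\qquad B_i(z)=\inf\,(x_i+e^z\ell),
\]
over all equilibria with the given $N$. Equilibria exist, since the site may refuse all trade. The function $A_i$ is nonincreasing and $B_i$ is nondecreasing.

\begin{lem}\label{rec}
Let $b>0$, $s\in\DD$ and $e^z\ge1+m+b$. If $R=1+bs>0$ and $A_i(z)>0$, then
\begin{equation}\label{recA}
N\avg{R\,[A_i(z-\log R)-A_i(z)]}\ge b-m+A_i(z)/k_i .
\end{equation}
If $R=1-bs>0$ and $a_i>0$, then
\begin{equation}\label{recB}
N\avg{R\,[B_i(z)-B_i(z-\log R)]}\ge b+m-B_i(z)/a_i .
\end{equation}
\end{lem}

\begin{pf}
Take any equilibrium. Its continuation after the first period is again an equilibrium, with values $(x',\ell')$. The number $(N+1)(x_i-e^z\ell)$ is the expectation of
\[
Z=(\text{first gain of }i)-e^z\mathbf 1_{\rm failure}+N(x_i'-e^z\ell').
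\]
In a failure, or in a success of another seller, $Z\le NA_i(z)$. In a success of $i$, condition on everything but the rating. By (\ref{ic}),
\[
\avg Z\le m-b+N\avg{Rx_i'-e^z\ell'}\le m-b+N\avg{R\,A_i(z-\log R)} .
\]
Write the last expression as $NA_i(z)+Y$. A success of $i$ has probability at most $k_i$, so taking the supremum over equilibria gives $A_i(z)\le k_iY^+$. Since $A_i(z)>0$ and $\avg R=1$, this is (\ref{recA}).

For (\ref{recB}), replace $-e^z$ by $e^z$ in $Z$. Then $Z\ge NB_i(z)$ always, and $Z\ge NB_i(z)+e^z$ in a failure. In a success of $i$, (\ref{ic}) gives
\[
\avg Z\ge m+b+N\avg{Rx_i'+e^z\ell'}\ge m+b+N\avg{R\,B_i(z-\log R)} .
\]
Write this as $NB_i(z)+Y$. Every equilibrium satisfies
\[
\avg{R\,B_i(z-\log R)}\le\avg{Rx_i+e^z\ell}=x_i+e^z\ell ,
\]
so $Y\le m+b\le e^z$. When $J=\{i\}$ the period is a failure or a success of $i$. The conditional mean of $Z$ is then at least $NB_i(z)+Y$. Therefore $B_i(z)\ge a_iY$, which is (\ref{recB}). \qed
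\end{pf}

Under maximal selection the lemma gives the square-root loss familiar from \cite{ht}.

\begin{prop}\label{mono}
If some seller has no rival, there is $C>0$ such that, for all large $N$, every equilibrium has $\ell\ge CN^{-1/2}$.
\end{prop}

\begin{pf}
Let $i$ be that seller, so that $u_i=k_i$ on $Q$, and let $L=\inf\ell$. Fix a bounded open interval on which $e^z\ge2+m$. By (\ref{near}), on this interval
\[
-C_1L\le A_i(z)-mk_i\le0 .
\]
We may assume $C_1L<mk_i$, since otherwise there is nothing to prove. Fix $s\in\DD$ and put $b=N^{-1/2}$. Integrate (\ref{recA}) against a smooth probability density $\varphi$ with compact support in the interval. This gives
\[
b-\frac{C_1L}{k_i}\le N\int[A_i(z)-mk_i]\,\avg{R\,[\varphi(z+\log R)-\varphi(z)]}\,dz .
\]
For large $N$ the average vanishes outside the interval. It is $O(b^2)$, because $\log R=O(b)$ and $\avg{R\log R}=O(b^2)$. The right side is thus $O(L)$, and $b=O(L)$. \qed
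\end{pf}

\section{Browsing agents}

When a seller has rivals, the site can punish him without turning a buyer away. This works until it has promised him more business than he can reach, or less than his captive demand. Noise in the ratings pushes the promises toward these limits. The strength of the push is measured, for $\mu\ge0$, by
\begin{equation}\label{speed}
w_\pm(\mu)=\sup\left\{\frac{(b-\mu)^+}{\avg{R\log R}}\ :\ b>0,\ s\in\DD,\ R=1\pm bs>0\right\}.
\end{equation}
The denominator is the relative entropy of the law $RP_1$ with respect to $P_1$. We also need the positive constants
\[
I=\min_{s\in\DD}\avg{s^2},\qquad I_1=\min_{s\in\DD}\avg{|s|}^2 .
\]
Thus $I$ is the Fisher information of a rating about the form of cheating that is hardest to detect.

\begin{lem}\label{wlem}
The functions $w_\pm$ are convex and nonincreasing, and $w_\pm(\mu)\le1/(2I_1\mu)$. As $\mu\to0$, $\mu w_\pm(\mu)\to1/(2I)$. In particular $w_\pm(0)=\infty$.
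\end{lem}

\begin{pf}
They are suprema of convex nonincreasing functions. Pinsker's inequality gives $\avg{R\log R}\ge I_1b^2/2$. The ratio $(b-\mu)/b^2$ has maximum $1/(4\mu)$, at $b=2\mu$. This proves the upper bound, and shows that values $b\ge b_0$ contribute at most $2/(I_1b_0)$. For small $b$ we have $\avg{R\log R}=\frac12b^2\avg{s^2}(1+O(b))$ uniformly in $s$, which gives the limit. \qed
\end{pf}

Consider nonempty compact convex sets $K_c\subset mQ$, for $0<c<T$, which decrease as $c$ grows. Their \emph{slacks} are
\[
\mu_i^+(c)=m-\frac1{k_i}\max_{x\in K_c}x_i,\qquad
\mu_i^-(c)=\frac1{a_i}\min_{x\in K_c}x_i-m ,
\]
the second being defined only when $a_i>0$. Slacks are nonnegative and nondecreasing, and those of $mQ$ itself are zero. We call the family an \emph{erosion of depth $T$} if every slack satisfies, for almost every $c$,
\begin{equation}\label{erosion}
k_i\frac{d\mu_i^+}{dc}\ge w_+(\mu_i^+),\qquad a_i\frac{d\mu_i^-}{dc}\ge w_-(\mu_i^-).
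\end{equation}
In words, the walls of the smallest box around $K_c$ must move inward at least at a prescribed speed. The \emph{reliability} $E$ is the supremum of the depths of all erosions. It does not depend on $N$, and we evaluate it in Section~\ref{eval}.

\begin{thm}\label{main}
Let the market be connected, with $S\ge3$, and let the ratings satisfy (\ref{channel}).

(a) For every $T<E$ there is $\eta>0$ such that, for all large $N$, some equilibrium has
\begin{equation}\label{goal}
\ell\le e^{-NT},\qquad \min_ix_i\ge\eta .
\end{equation}

(b) If, for some $T,\eta>0$, equilibria satisfying (\ref{goal}) exist for arbitrarily large $N$, then $T\le E$.
\end{thm}

The floor $\eta$ prevents the site from changing the market by shutting a seller out. It is automatic when all $a_i>0$, by (\ref{near}). It costs nothing on the ring, where an initial random rotation equalizes the incomes. In these two cases the theorem says that $-N^{-1}\log\inf\ell\to E$, with the infimum taken over all equilibria.

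We prove (b) here and (a) in the next section.

\begin{pf*}{Proof of Theorem \ref{main}(b).}
Along the given sequence of $N$, and for $0<c<T$,
\[
\eta-e^{N(c-T)}\le A_i(Nc)\le1+m,\qquad0\le B_i(Nc)\le2+m .
\]
By Helly's theorem we may pass to a subsequence on which these monotone functions of $c$ converge pointwise. Call the limits $\overline x_i(c)$ and $\underline x_i(c)$.

Fix $R=1+bs>0$ and a smooth $\varphi\ge0$ with compact support in $(0,T)$. For large $N$, (\ref{recA}) holds at $z=Nc$ throughout this support. Multiply it by $\varphi$ and integrate. The left side becomes
\[
\int A_i(Nc)\,N\avg{R\,[\varphi(c+N^{-1}\log R)-\varphi(c)]}\,dc ,
\]
which tends to $\avg{R\log R}\int\overline x_i\varphi'\,dc$. Treating (\ref{recB}) in the same way, we obtain
\begin{align}
-\avg{R\log R}\,\frac{d\overline x_i}{dc}&\ge b-(m-\overline x_i/k_i), & R&=1+bs,\label{limA}\\
\avg{R\log R}\,\frac{d\underline x_i}{dc}&\ge b-(\underline x_i/a_i-m), & R&=1-bs,\ a_i>0.\label{limB}
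\end{align}
These are inequalities between measures. They pass to the absolutely continuous parts, so they hold for the ordinary derivatives almost everywhere. By continuity in $(b,s)$, a single null set serves for all admissible pairs.

Now define
\[
K_c=\{x\in mQ:\ \underline x_j(c')\le x_j\le\overline x_j(c')\text{ for all $j$ and all $0<c'<c$}\}.
\]
These sets are compact, convex and decreasing. Fix $i$ and $c$, and choose equilibria within $1/N$ of the supremum $A_i(Nc)$. For them $e^{Nc}\ell$ is bounded, so $e^{Nc'}\ell\to0$ for every $c'<c$. Any limit point $x$ of their incomes lies in $mQ$ by (\ref{near}). It lies in $K_c$ by the definitions of $A_j$ and $B_j$, and it has $x_i\ge\overline x_i(c)$. Hence $K_c$ is nonempty and
\[
\overline x_i(c)\le\max_{K_c}x_i\le\overline x_i(c-).
\]
Likewise $\underline x_i(c-)\le\min_{K_c}x_i\le\underline x_i(c)$.

So the extreme values of $x_i$ on $K_c$ are $\overline x_i(c)$ and $\underline x_i(c)$, except at countably many $c$. Taking the supremum over $(b,s)$ in (\ref{limA}) and (\ref{limB}), and using that the slacks are nondecreasing, gives (\ref{erosion}). We have built an erosion of depth $T$. \qed
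\end{pf*}

\section{Dynamical equilibrium}

We now turn an erosion into a mechanism. The site keeps a public account $x\in mQ$ of the incomes it has promised. After a sale by $j$ is rated $y$, it adds $\xi(j,y)/N$ to the account.

Let $\Pi$ be the space of vectors with zero sum, and let $\hat e_i$ be the projection on $\Pi$ of the coordinate vector $e_i$. A \emph{move} at $x$ consists of an assignment, with shares $u$, and vectors $\xi(j,y)\in\Pi$ such that
\begin{equation}\label{move}
\EE\,\xi=x-mu,\qquad\avg{s\,\xi_j(j,\cdot)}\ge1\quad\text{for }s\in\DD\text{ and }u_j>0 .
\end{equation}
In the expectation, $j$ has law $u$ and $y$ has law $P_1$. The first condition keeps the promises, and the second is (\ref{ic}). We call $p\in\Pi$ \emph{safe} at $x$ if some move at $x$ has $\EE\,e^{p\cdot\xi}<1$.

The first step is to find how a rating should be scored.

\begin{lem}\label{score}
Fix a sign, and let $\mu,\theta>0$ satisfy $\theta w_\pm(\mu)<1$. There is a function $\zeta(y)$ with
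\[
\avg\zeta=-\mu,\qquad\pm\avg{s\zeta}\ge1\ \text{ for all }s\in\DD,\qquad\avg{e^{\theta\zeta}}<1 .
\]
\end{lem}

\begin{pf}
For $\beta_h\ge0$ put $b=\sum_{h<1}\beta_h$ and $R=1\pm\sum_{h<1}\beta_hs_h$. Maximize $\theta b-\avg{R\log R}$ subject to $R\ge0$. The domain is compact, because $\DD$ is a compact set of nonzero functions of mean zero.

At a maximizer $R>0$, since $-R\log R$ has infinite slope at $0$ and we could otherwise gain by shrinking $\beta$. Also $b>0$, since all partial derivatives at $\beta=0$ equal $\theta$. The first-order conditions are
\[
\pm\avg{s_h\log R}\ge\theta,\qquad\text{with equality if }\beta_h>0 .
\]
Multiplying by $\beta_h$ and summing gives $\avg{(R-1)\log R}=\theta b$. Therefore
\[
\gamma:=\avg{\log R}+\theta\mu=\avg{R\log R}-\theta(b-\mu)>0
\]
by (\ref{speed}). The function $\zeta=(\log R-\gamma)/\theta$ has the required properties, with $\avg{e^{\theta\zeta}}=e^{-\gamma}$. \qed
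\end{pf}

\begin{lem}\label{safe}
Let $S\ge3$ and let $x$ be interior to $mQ$. A vector $p\in\Pi$ is safe at $x$ in each of the following cases:

(i) $p$ is not a multiple of any $\hat e_i$;

(ii) $p=\theta\hat e_i$, with $\theta>0$ and $\theta w_+(m-x_i/k_i)<1$;

(iii) $p=-\theta\hat e_i$, with $\theta>0$, and either $a_i=0$ or $\theta w_-(x_i/a_i-m)<1$.
\end{lem}

\begin{pf}
Let $s^*$ minimize $\avg{s^2}$ on $\DD$, and put $\sigma=s^*/I$. Then $\avg\sigma=0$, and convexity of $\DD$ gives $\avg{s\sigma}\ge1$ on $\DD$. Since $x$ is interior, $ma_i<x_i<mk_i$.

(i) For each $j$, linear independence provides $v^j\in\Pi$ with $v^j_j=1$ and $p\cdot v^j=0$. Let $u$ maximize $p\cdot u$ on $Q$, and put $\xi(j,y)=x-mu+\sigma(y)v^j$. This is a move, and $p\cdot\xi=p\cdot(x-mu)<0$.

(ii) Use an assignment with $u_i=k_i$. Take $\zeta$ from Lemma~\ref{score}, with the plus sign and $\mu=m-x_i/k_i$. Since $S\ge3$, each $j$ can be given a partner $j^*\notin\{i,j\}$. Put
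\[
\xi(i,y)=d+\zeta(y)(e_i-e_{i^*}),\qquad
\xi(j,y)=d+\sigma(y)(e_j-e_{j^*})\quad(j\ne i),
\]
where $d\in\Pi$ is fixed by the first condition in (\ref{move}). Then $d_i=x_i-mk_i+k_i\mu=0$. Since $p\cdot\xi=\theta\xi_i$, we get
\[
\EE\,e^{p\cdot\xi}=1-k_i+k_i\avg{e^{\theta\zeta}}<1 .
\]

(iii) Use the same construction with $u_i=a_i$. If $a_i=0$, seller $i$ does not sell and $\xi_i=d_i=x_i>0$, so $p\cdot\xi<0$. If $a_i>0$, take $\zeta$ with the minus sign and $\mu=x_i/a_i-m$, and use $-\zeta$ in $\xi(i,y)$. Again $d_i=0$, and $\EE\,e^{p\cdot\xi}=1-a_i+a_i\avg{e^{\theta\zeta}}<1$. \qed
\end{pf}

Only the coordinate directions are restricted, and the restrictions match (\ref{erosion}). To use this we need an erosion without corners.

\begin{lem}\label{pot}
Under the assumptions of Theorem~\ref{main}, let $0<T<E$ and $0<\eps<\min(1,T/5)$. There is a continuous function $V$ from the hyperplane to $[\eps,T-\eps]$ such that:

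(i) the set $\{V>\eps\}$ lies in the interior of $mQ$;

(ii) $V(x^\circ)=T-\eps$ for some $x^\circ$;

(iii) on $\{\eps<V<T-\eps\}$, the function $V$ is continuously differentiable and $-(1-\eps)\nabla V(x)$ is safe at $x$.
\end{lem}

\begin{pf}
Take an erosion $K_c$ of depth $T$. Write $(r,\mu,w)$ for any of the triples $(k_i,\mu_i^+,w_+)$ or $(a_i,\mu_i^-,w_-)$ in (\ref{erosion}). A monotone function has a finite derivative almost everywhere, and $w(0)=\infty$. So the slacks are positive, and on $[\eps,T)$ they all exceed some $\mu_0>0$. We modify the erosion in three steps.

\emph{Thickening.} For $c\ge\eps$ put
\[
K^1_c=(1-f_c)K_c+f_c\,mQ,\qquad f_c=\tfrac12e^{-\Lambda c}.
\]
These convex subsets of $mQ$ decrease with $c$, and their slacks are $(1-f_c)\mu$. By Lemma~\ref{wlem}, $w$ has a Lipschitz constant $L$ on $[\mu_0/2,\infty)$. Choose $\Lambda$ with $r\Lambda\ge L+w(\mu_0)/\mu_0$ for every triple. Then, almost everywhere,
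\[
r\frac d{dc}[(1-f_c)\mu]\ge(1-f_c)w(\mu)+r\Lambda f_c\mu\ge w(\mu)+Lf_c\mu\ge w((1-f_c)\mu).
\]
So (\ref{erosion}) still holds. If $x^*\in\bigcap_cK_c$, every $K^1_c$ contains $(1-f_T)x^*+f_T\,mQ$. As the market is connected, they all contain a common ball, with centre $x^\circ$ and radius $3d_0>0$.

\emph{Smoothing.} Let $\varphi$ be a smooth probability density with compact support in $(0,\eps)$. For $\eps\le c\le T-\eps$ put $K^2_c=\int\varphi(v)K^1_{c+v}\,dv$, meaning that the support functions are averaged. These sets decrease, lie in $mQ$ and contain the ball. Their support function has a derivative in $c$ that is jointly continuous in $c$ and in the direction. Their slacks are the averaged slacks of $K^1$. The singular part of the derivative of a slack is nonnegative and $w$ is convex, so Jensen's inequality gives (\ref{erosion}) at every $c\in(\eps,T-\eps)$. From now on $\mu_i^\pm$ denote the slacks of $K^2_c$.

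\emph{Rounding.} Let $C_c=\eps x^\circ+(1-\eps)K^2_c$, with support function $\psi(c,\cdot)$, and put
\[
F(x,c)={\rm dist}(x,C_c)-\eps d_0(2-c/T).
\]
This is continuous and strictly increasing in $c$. The set $K^2_c$ contains the $3\eps d_0$-neighbourhood of $C_c$. Hence $F(x,c)\le0$ implies that $x$ is interior to $K^2_c$.

Let $V(x)$ be the root $c$ of $F(x,c)=0$, with $V=\eps$ if $F(x,\eps)\ge0$ and $V=T-\eps$ if $F(x,T-\eps)\le0$. Then $V$ is continuous and satisfies (i) and (ii).

Let $\eps<c=V(x)<T-\eps$. Near $(x,c)$ the distance to $C_c$ is positive. It equals the maximum of $\nu\cdot x-\psi(c,\nu)$ over unit vectors $\nu\in\Pi$, and the maximizer is unique. By the envelope theorem $F$ is continuously differentiable there, with
\[
\nabla_xF=\nu,\qquad\partial_cF=-\partial_c\psi(c,\nu)+\eps d_0/T>0 .
\]
By the implicit function theorem $V$ is continuously differentiable, and $-\nabla V=\nu/\partial_cF$.

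If $\nu$ is not a multiple of any $\hat e_i$, Lemma~\ref{safe}(i) applies. If $\nu=\hat e_i/|\hat e_i|$, then $-(1-\eps)\nabla V=\theta\hat e_i$, where
\[
\frac1\theta=\frac{|\hat e_i|\,\partial_cF}{1-\eps}>k_i\frac{d\mu_i^+}{dc}\ge w_+(\mu_i^+(c))\ge w_+(m-x_i/k_i).
\]
The last step uses $x\in K^2_c$ and the monotonicity of $w_+$. So Lemma~\ref{safe}(ii) applies. If $\nu=-\hat e_i/|\hat e_i|$, then either $a_i=0$, or the same computation gives $1/\theta>w_-(x_i/a_i-m)$. So Lemma~\ref{safe}(iii) applies. \qed
\end{pf}

\begin{pf*}{Proof of Theorem \ref{main}(a).}
We have $E>0$ by Theorem~\ref{values}(b) below, whose proof uses only the definition of $E$ and Lemma~\ref{wlem}. So we may take $0<T<E$, and $V$ as in Lemma~\ref{pot}. Consider the compact shell $\Sigma=\{2\eps\le V\le T-2\eps\}$ and the core $\{V>T-2\eps\}$.

A move at $x$ becomes a move at $\tilde x$ if we add $\tilde x-x$ to every $\xi(j,y)$. Hence a move that shows safety at one point of $\Sigma$ also serves in a neighbourhood. By compactness we can choose a move at each $x\in\Sigma$ such that the $\xi$ are uniformly bounded and
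\begin{equation}\label{drift}
\EE\exp[-(1-\eps)\nabla V(x)\cdot\xi]\le1-\gamma_0
\end{equation}
for a fixed $\gamma_0>0$. In the core use shares $u=x/m$ and $\xi(j,y)=\sigma(y)(e_j-e_{j^*})$, with any $j^*\ne j$. None of these choices depends on $N$.

The account starts at $x^0=x^\circ$ and evolves by $x^{t+1}=x^t+\xi/N$, with all sellers honest. Let $\tau$ be the first time at which $V(x^t)<2\eps$. For large $N$ we have $x^\tau\in mQ$, by Lemma~\ref{pot}(i). From time $\tau$ on, the account is frozen and ratings are ignored. In each period the site uses an assignment with shares $x^\tau/m$ with probability $m/(1+m)$, and refuses the buyer otherwise. Sellers then choose $h=0$.

In both phases, $(N+1)x^t$ is the conditional expectation of the current gains plus $Nx^{t+1}$. As the account is bounded, $x^t$ is the vector of continuation incomes. Honesty is optimal before $\tau$ by (\ref{ic}) and (\ref{move}), and $h=0$ is optimal afterwards. By the one-shot deviation principle we have an equilibrium. Its incomes $x_i^\circ$ are positive and independent of $N$, and its failure frequency is $\ell=\EE\,\delta^\tau$.

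Put $\Phi=e^{-N(1-\eps)V}$ and $M=e^{-N(1-\eps)(T-3\eps)}$. Uniformly on $\Sigma$,
\[
N[V(x+\xi/N)-V(x)]=\nabla V(x)\cdot\xi+o(1).
\]
So for large $N$, (\ref{drift}) shows that a step from $\Sigma$ does not increase $\Phi$ on average. A step from the core ends in $\{V\ge T-3\eps\}$, where $\Phi\le M$. In both cases $\EE[\Phi(x^{t+1})\mid x^t]\le\Phi(x^t)+M$. It follows that, for every $t$,
\[
\EE[\delta^{t\wedge\tau}\Phi(x^{t\wedge\tau})]\le\Phi(x^\circ)+M\sum_{n\ge1}\delta^n\le(N+1)M .
\]
Since $\Phi(x^\tau)\ge e^{-2\eps(1-\eps)N}$, letting $t\to\infty$ gives
\[
\ell\le(N+1)\,e^{-N(1-\eps)(T-5\eps)} .
\]
As $T<E$ and $\eps$ are arbitrary, every exponent below $E$ is attained. \qed
\end{pf*}

\section{Search vs Rating}\label{eval}

It remains to see how $E$ depends on the buyers' search and on the rating form. Let $b_*$ be the supremum of the $b$ such that $1+bs>0$ for some $s\in\DD$. Then $w_+(\mu)>0$ exactly when $\mu<b_*$. Define
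\[
\Theta(\mu)=\int_0^\mu\frac{dv}{w_+(v)} .
\]
By convexity, $w_+(v)=O(b_*-v)$ as $v\uparrow b_*$. Hence $\Theta$ maps $[0,b_*)$ increasingly onto $[0,\infty)$, and it is infinite from $b_*$ on. It depends only on the ratings.

Next let $\chi$ be the largest $\omega$ for which some $u\in Q$ satisfies
\begin{equation}\label{chi}
a_i+\omega\sqrt{a_i}\le u_i\le k_i-\omega\sqrt{k_i}\qquad\text{for all }i .
\end{equation}
This is the value of a linear program that depends only on the market. It is positive in a connected market, as any interior point of $Q$ shows.

\begin{thm}\label{values}
Under the assumptions of Theorem~\ref{main}:

(a) We have
\begin{equation}\label{closed}
E\le\max_{u\in Q}\ \min_i\ k_i\,\Theta\big(m(1-u_i/k_i)\big),
\end{equation}
with equality if every buyer accepts at least two sellers. In particular $E$ is finite when $m<b_*$.

(b) We have $E\ge I_1m^2\chi^2>0$. If $m\to0$ with the market and the ratings fixed, then
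\[
E=I\,m^2\chi^2\,(1+o(1)).
\]
\end{thm}

\begin{pf}
(a) Take an erosion of depth $T$, and $c<T$. If $\mu_i^+(c)<b_*$, the monotone function $k_i\Theta(\mu_i^+)$ has derivative at least $1$ almost everywhere on $(0,c)$. So $k_i\Theta(\mu_i^+(c))\ge c$, and this is trivially true when $\mu_i^+(c)\ge b_*$. Any point $mu\in K_c$ has $m(1-u_i/k_i)\ge\mu_i^+(c)$ for all $i$. This proves (\ref{closed}).

Suppose now that all $a_i=0$. Let $u$ attain the maximum, and let $T$ be finite and at most that maximum. For $0<c<T$ the set
\[
K_c=\{x\in mQ:\ x_i\le k_i\,[m-\Theta^{-1}(c/k_i)]\text{ for all }i\}
\]
contains $mu$. Starting from $mu$, gradually hand seller $i$ all the buyers who accept him. This raises $x_i$ to $mk_i$ and raises no other coordinate, so the $i$-th bound is attained in $K_c$. Thus $\mu_i^+(c)=\Theta^{-1}(c/k_i)$, which satisfies (\ref{erosion}) with equality. Hence $E\ge T$.

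(b) Let $E(I')$ be the largest depth when both $w_\pm(\mu)$ are replaced by $1/(2I'\mu)$. We claim that $E(I')=I'm^2\chi^2$. With $r=k_i$ or $a_i$, condition (\ref{erosion}) now reads
\[
\frac{d(\mu^2)}{dc}\ge\frac1{I'r}.
\]
Write $c=I'm^2\omega^2$. Integration gives $\mu\ge m\omega/\sqrt r$ for every slack. So each $mu\in K_c$ satisfies (\ref{chi}), and $\omega\le\chi$.

Conversely, for $\omega<\chi$ let $K_c$ consist of all $mu$ with $u\in Q$ satisfying (\ref{chi}). The admissible pairs $(u,\omega)$ form a convex set, so each slack is a convex function of $\omega$. It vanishes at $\omega=0$ and is at least $m\omega/\sqrt r$. Therefore $d\mu/d\omega\ge\mu/\omega\ge m/\sqrt r$ almost everywhere, which gives $d(\mu^2)/dc\ge1/(I'r)$. The claim follows.

Lemma~\ref{wlem} now gives $E\ge E(I_1)$. Moreover, the slacks of any subset of $mQ$ are $O(m)$. So for any $0<I'<I<I''$ and all small $m$, the same lemma gives $E(I')\le E\le E(I'')$. \qed
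\end{pf}

On the ring with $S\ge3$, equal shares are optimal in both (\ref{chi}) and (\ref{closed}). For $\kappa>1$ we find $\chi^2=(\kappa-1)^2/(\kappa S)$, which proves (\ref{ringlaw}). For $\kappa\ge2$ and every margin,
\[
E=\frac\kappa S\,\Theta\big(m(1-1/\kappa)\big).
\]

Finally, consider a form that allows only the answers ``good'' and ``bad''. Let $p_h$ be the probability of ``good'', with $0<p_1<1$, and suppose that
\[
\Delta=\min_{h<1}\frac{p_1-p_h}{1-h}>0 .
\]
Then (\ref{channel}) holds, with $I=\Delta^2/[p_1(1-p_1)]$ and $b_*=(1-p_1)/\Delta$. Two answers are thus enough for exponential reliability. The binary form studied in \cite{lsyz} rates all $h\ge1/2$ alike, so it has $\Delta=0$ and cannot support full honesty. When $\Delta>0$, equation (\ref{ringlaw}) shows that a noisier form can be offset by a wider search. At small margins only the product $I(\kappa-1)^2/\kappa$ matters.

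\section{Comments}

Within this model, browsing changes the order of magnitude of the loss. One seller without a rival forces failures of order at least $N^{-1/2}$. Any amount of browsing that connects three or more sellers into a single market allows them to be exponentially rare. This recalls the power of two choices in load balancing \cite{abku}. The exponent combines the two variables singled out in \cite{lsyz}: the buyers' search fixes the polytope $Q$, and the quality of the feedback fixes the speeds $w_\pm$.

The construction also suggests how ratings should be used. When one seller's account is dangerously high, he is given priority, and each rating moves his account by a multiple of $\log R$, up to a constant. This is the log-likelihood ratio between an honest seller and a fictitious one whose honesty exceeds one. Changes in the account are always balanced among sellers, so no trade is lost until the account leaves the permitted region.

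Several restrictions are used in the proofs. The site commits to its rule and knows $\lambda$ and the laws $P_h$. Sellers see the ratings, do not collude and cannot change identity. The theorem concerns the best equilibrium and says nothing about uniqueness. Buyers must be exactly indifferent among the products they accept, since otherwise moving a buyer has a cost of its own. Duopolies are excluded, because Lemma~\ref{safe} needs a third seller to absorb the changes in the accounts. We have not determined what happens when ratings are hidden from sellers, or when a seller can leave and return under a new name.

\end{document}
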